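# Lossless Freezing: Drift-Free Federated Attention up to a Sharp Number of Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Client drift arises in federated learning because different clients have different optima. FedFrozen limits this drift by freezing the query/key block of attention after a warm-up and then training only the value block. We ask when a frozen kernel can remove the conflict between clients altogether, so that one shared value matrix is as good for every client as private keys and values. We answer this for long-context linear attention, with generic token distributions and labels that may conflict. Let $d$ be the embedding dimension and $d_k,d_v$ the key and value dimensions. Keys frozen at initialization serve exactly $\lfloor d/d_k\rfloor$ clients, while trained keys serve about $d/d_k+d/d_v$. For the usual shape $d_k=d_v=d/N$, with $d_k$ even and at least $4N+4$, the two capacities are exactly $N$ and $2N-1$ for both identity and softmax features. Counting parameters does not prove this, because the equations may have no real solution. Our proof uses an Euler class on real Grassmannians and a degeneration argument. Once such a kernel is frozen, FedAvg reaches the personalized optimum with any number of local steps. For generic teachers, these solutions also attract the warm-up locally.

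## 1 Introduction

In federated learning (FL), clients with different data train one model, and their local steps pull it toward different optima. This client drift biases FedAvg (McMahan et al., 2017). The bias disappears when some parameter is optimal for all clients at once (Khaled et al., 2020; Qin et al., 2022). For an ordinary predictor, however, that condition excludes clients that label the same input differently.

One remedy corrects the local updates, as in SCAFFOLD (Karimireddy et al., 2020), and converges to a compromise among the clients. Another gives each client private parameters, such as a last layer (Collins et al., 2021) or attention projections (Li et al., 2022). A third feeds a description of the client to a shared model. This option is discussed by Kairouz et al. (2021) and supported empirically by Brännvall (2026).

Attention computes such a description by itself, since it averages over a context drawn from the client's data. This is relevant to FedFrozen (Du et al., 2026), which trains a linear-attention model for a warm-up period and then freezes its kernel. Du et al. measure a kernel by its profile, the best loss attainable with that kernel, and argue that freezing controls heterogeneity. Their guarantee for the frozen phase has a constant error floor, which depends on neither the kernel nor the number of clients. It therefore leaves a basic question open: *for how many clients can a frozen kernel absorb the heterogeneity completely, and how much does training the kernel add to this number?*

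Several lines of work are related. Memorization bounds for attention count the examples that can be fitted (Mahdavi et al., 2024), whereas we prescribe a whole predictor for each client distribution. Our question leads to the real bilinear equations $W^\top S_k\theta=B_k$. Homogeneous equations of this kind are well understood over the complex numbers, through quiver representations (Schofield, 1992; Reineke, 2022) and interference alignment (Bresler et al., 2011). We use Reineke's criterion and transfer it to even real dimensions by the halving principle of Fehér and Matszangosz (2020). Solving an inhomogeneous problem by perturbing a regular zero is an idea from pole placement (Wang, 1992; Rosenthal et al., 1995). Applied directly, these tools stop short of the exact threshold. We reach it by a block degeneration of the targets.

We make three contributions. First, we determine the capacity of a kernel frozen without warm-up, and lower bound its loss beyond that capacity. Second, we show that the capacities of the key and value blocks essentially add, and we find the exact value $2N-1$ for the usual head shape. To our knowledge, this is the first sharp bound on the number of clients that a shared attention head can personalize to. Third, we derive the consequences for both phases of FedFrozen, including a bound at finite context length.

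**Notation:** Matrix norms are Frobenius norms. For a subspace $U\subseteq\mathbb R^d$, $U^m$ is the space of $d\times m$ matrices with columns in $U$. A smooth map is *regular* at a point if its derivative there is onto, and its value at such a point is *regularly attained*. "Almost every" refers to Lebesgue measure.

## 2 Methodology

### 2.1 Problem Formulation

There are $K$ clients, with weights $p_k>0$ summing to one. Write $r=d_k$ and $m=d_v$. The kernel block $\Phi=(Q,W)$ consists of the query and key matrices in $\mathbb R^{d\times r}$, and $\theta\in\mathbb R^{d\times m}$ is the value block. For tokens $H=(x_1,\dots,x_n)^\top$ and a row-wise feature map $\varphi:\mathbb R^r\to\mathbb R^r$, the output is
$$
O(H;\Phi,\theta)=\tfrac1n\,\varphi(HQ)\varphi(HW)^\top H\theta .
$$
This is the model of Du et al., with $\theta$ rescaled by $n$.

An example of client $k$ consists of $n$ independent pairs $(x_i,y_i)\sim\mathcal D_k$. Its objective is $F_k^{(n)}=\mathbb E\,\frac1n\sum_i\ell(O_i,y_i)$. We mainly study the long-context limit
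$$
F_k(\Phi,\theta)=\mathcal L_k\big(Q,\,C_k(W)\theta\big),
$$
where
$$
C_k(W)=\mathbb E_k[\varphi(W^\top x)x^\top],\qquad \mathcal L_k(Q,B)=\mathbb E_k\,\ell\big(B^\top\varphi(Q^\top x),y\big).
$$
Set $f=\sum_kp_kF_k$, and define $f^{(n)}$ likewise. Although all parameters are shared, client $k$ applies its own $r\times m$ *read-out* $C_k(W)\theta$ to the query features. We collect the read-outs in the map
$$
\Psi(W,\theta)=\big(C_1(W)\theta,\dots,C_K(W)\theta\big).
$$

### 2.2 Lossless Kernels

FedFrozen runs FedAvg with $E$ local gradient steps of size $\eta$ and a penalty $\frac\lambda2\|\theta\|^2$. Phase 1 updates $(\Phi,\theta)$. Phase 2 fixes the kernel at $\bar\Phi$ and updates only $\theta$. We compare the kernel profile with a personalized profile:
$$
h(\Phi)=\inf_\theta f(\Phi,\theta),\qquad h^{\rm pers}(Q)=\sum_kp_k\inf_B\mathcal L_k(Q,B).
$$
No model with queries $Q$ has loss below $h^{\rm pers}(Q)$, even if every client has private keys and values.

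We call $\Phi=(Q,W)$ **lossless** if there is a $\theta^\circ$ such that $C_k(W)\theta^\circ$ minimizes $\mathcal L_k(Q,\cdot)$ for every $k$. We call $\theta^\circ$ a *witness*. A lossless kernel has $h(\Phi)=h^{\rm pers}(Q)$, and all the gradients $\nabla_\theta F_k$ vanish at a witness.

For lower bounds we use the *teacher model*. Here $\ell(o,y)=\frac12\|o-y\|^2$, and client $k$ has labels $y=B_k^\top\varphi(Q_0^\top x)$, so $h^{\rm pers}(Q_0)=0$. The teacher is *nondegenerate* if every $G_k=\mathbb E_k[\varphi(Q_0^\top x)\varphi(Q_0^\top x)^\top]$ is positive definite. In that case $(Q_0,W)$ is lossless exactly when $B=(B_k)_k$ lies in the image of $\Psi(W,\cdot)$.

## 3 Theoretical Analysis

We first treat keys chosen without seeing the labels, then trained keys, and finally the two optimization phases. Let $\mu_k=\mathbb E_kx$ and $S_k=\mathbb E_kxx^\top$. The following assumptions hold throughout.

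**Assumption 1 (Data and loss).** The tokens are bounded and every $S_k$ is positive definite. The loss is nonnegative, convex and $\beta$-smooth in its first argument, and $\mathbb E_k\ell(0,y)<\infty$.

**Assumption 2 (Feature map).** The map $\varphi$ is real analytic. With $a=\varphi(0)$ and $J=D\varphi(0)$, one of the following holds.

- **(A2.1)** $J$ is invertible and $a\mu_k^\top=0$ for all $k$. In this case set $q=0$.
- **(A2.2)** $a\ne0$, the matrix $[a,J]$ has rank $r$, and the means $\mu_k$ are linearly independent. In this case set $q=K$.

Condition (A2.1) covers identity features with any means, and sigmoid or exponential features with centered tokens. Condition (A2.2) covers softmax, sigmoid and exponential features with linearly independent means. Nothing is assumed about how the labels of different clients are related.

We say that a statement holds for *generic clients* if, for fixed means and almost every $S=(S_1,\dots,S_K)$, it holds for all token distributions with these two moments.

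### 3.1 No Warm-up: Capacity of the Value Block

**Theorem 1.**

*(i) Let $K\le d/r$. For generic clients and almost every $W$, the map $\Psi(W,\cdot)$ is onto. Hence $h(Q,W)=h^{\rm pers}(Q)$ for all queries and all labels, and $(Q,W)$ is lossless whenever each $\mathcal L_k(Q,\cdot)$ has a minimizer.*

*(ii) Let $K>d/r$ and $p_k=1/K$, and fix any $W$. Take a nondegenerate teacher for which the matrices $G_k^{1/2}B_k$ have independent standard Gaussian entries. Then almost surely $(Q_0,W)$ is not lossless, and*
$$
\mathbb E\,h(Q_0,W)\ \ge\ \Big(1-\frac d{Kr}\Big)\,\mathbb E f\big((Q_0,W),0\big).
$$

For small federations, random keys therefore suffice and only the queries need a warm-up. Beyond $d/r$ clients, keys chosen without the labels leave a fixed fraction of the signal unexplained, even when the queries are correct.

### 3.2 Trained Keys: The Sharp Capacity

**Theorem 2.** *Suppose that one of the following holds.*

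*(i) $r$ and $m$ are even, $r\le d$, $m\le d-q$, and*
$$
K\le\Big\lfloor\frac{d-r}{m}\Big\rfloor+\Big\lfloor\frac{d-q-m}{r}\Big\rfloor .
$$

*(ii) $r=m$ is even, $d=Nr$ for an integer $N\ge2$, $r\ge4N+4$, and $K\le2N-1$.*

*Then, for generic clients, $\Psi$ regularly attains almost every tuple of read-outs, and in case (i) every tuple. Consequently, for all queries and all labels,*
$$
\inf_W h(Q,W)=h^{\rm pers}(Q),
$$
*and almost every teacher admits a lossless kernel of zero loss.*

The next result shows that these bounds cannot be improved by much, and that case (ii) is exact for identity and softmax features.

**Theorem 3.** *Let $K>d/r+d/m$, or let $K\ge d/r+d/m$ with identity or softmax features. Then for all token distributions the image of $\Psi$ has measure zero. Thus, for a nondegenerate teacher and almost every $B$, no kernel $(Q_0,W)$ is lossless. For identity features, moreover, $\inf_\Phi h(\Phi)>0$ for almost every $B$.*

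Call the *capacity* the largest $K$ for which, for generic clients, almost every tuple of read-outs is attained. Theorems 1–3 give the following.

**Corollary 1.** *Let $d_k=d_v=d/N$ be even and at least $4N+4$, with $N\ge2$. For identity or softmax features, the capacity is exactly $N$ with keys frozen at a random initialization, and exactly $2N-1$ with trained keys.*

At $K=2N-1$, keys frozen at initialization miss at least a fraction $(N-1)/(2N-1)$ of the signal in Theorem 1(ii), which is close to one half for large $N$. Suitable trained keys miss nothing.

### 3.3 Consequences for the Two Phases

For a frozen kernel $\bar\Phi=(Q,W)$, let $c$ bound $\|x'\|\,|\varphi(W^\top x')^\top\varphi(Q^\top x)|$ over all tokens $x,x'$, and put $L=\beta c^2$.

**Theorem 4.** *Let $\bar\Phi$ be lossless with witness $\theta^\circ$. Run Phase 2 for $T$ rounds at context length $2\le n\le\infty$, with $\lambda=2L/n$, $\eta\le1/(4L)$ and any $E\ge1$. Then*
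$$
\frac1T\sum_{t=0}^{T-1}f^{(n)}(\bar\Phi,\theta^t)-h^{\rm pers}(Q)\ \le\ \frac{\|\theta^0-\theta^\circ\|^2}{\eta T}+\frac{4(2E+1)}{n}\Big(h^{\rm pers}(Q)+L\|\theta^\circ\|^2\Big).
$$
*For $n=\infty$, the iterates converge to a witness.*

For lossless kernels this improves Corollary 2 of Du et al. in three ways. The benchmark is the personalized optimum, the step size does not shrink with $E$, and the constant floor becomes $O(E/n)$. The proof combines a finite-context estimate with the usual argument for interpolating models.

**Proposition 1.** *Assume the conditions of Theorem 2, with $n=\infty$ and $\lambda=0$. For generic clients and almost every teacher $(Q_0,B)$, there are constants $\tau_0,\gamma>0$ and a nonempty open set of initializations with the following property. Whenever $\eta E\le\tau_0$, Phase 1 converges to a lossless kernel of zero loss, and its freezing bias satisfies*
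$$
h(\Phi^t)-\inf f\le(1-\gamma\eta E)^t\,f(\Phi^0,\theta^0).
$$

Proposition 1 is local. We do not prove that the warm-up finds a lossless kernel from a random start, and our existence proof gives no bound on $\|\theta^\circ\|$.

## 4 Examples

Table 1 evaluates Corollary 1 at the dimensions of the architectures considered by Du et al. All have $d_k=d_v=64\ge4N+4$. The entries describe one head of our model at these dimensions and are not measurements on the full networks.

**Table 1:** Exact client capacities.

| Dimensions of | $d$ | Heads $N$ | Keys frozen at initialization | Trained keys |
|---|---|---|---|---|
| ViT-Small | 384 | 6 | 6 | 11 |
| T5-Small | 512 | 8 | 8 | 15 |
| ViT-B, BERT-Base, BART-Base, ELECTRA-Base | 768 | 12 | 12 | 23 |

The same capacities hold for ordinary softmax attention with centered Gaussian tokens. Its long-context output is $\theta^\top S_kWQ^\top x$ (Castin et al., 2025, Lemma 4.1; see also Boursier and Boyer, 2025), which is our model with identity features. For these features $\Psi$ is bilinear, and the proofs of Theorems 1–3 do not use bounded tokens.

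## 5 Conclusion

A frozen attention kernel can use differences between the clients' inputs to cancel the conflict between their labels, up to a sharp number of clients. At the usual head shape, training the keys raises this number from $N$ to $2N-1$. With a lossless kernel and long contexts, the frozen phase has no drift bias and matches private keys and values. It remains open whether lossless kernels can be found efficiently beyond $N$ clients, and how the capacity changes with depth or dependent tokens.

## References

- A. Borel. Sur la cohomologie des espaces fibrés principaux et des espaces homogènes de groupes de Lie compacts. *Ann. of Math.*, 1953.
- E. Boursier and C. Boyer. Softmax as linear attention in the large-prompt regime: a measure-based perspective. arXiv:2512.11784, 2025.
- R. Brännvall. Client-conditional federated learning via local training data statistics. arXiv:2603.11307, 2026.
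- G. Bresler, D. Cartwright and D. Tse. Settling the feasibility of interference alignment for the MIMO interference channel: the symmetric square case. arXiv:1104.0888, 2011.
- V. Castin, P. Ablin, J. A. Carrillo and G. Peyré. A unified perspective on the dynamics of deep Transformers. Preprint, 2025.
- L. Collins, H. Hassani, A. Mokhtari and S. Shakkottai. Exploiting shared representations for personalized federated learning. *ICML*, 2021.
- J. Du, Z. Li, Y. Feng and L. Feng. FedFrozen: two-stage federated optimization via attention kernel freezing. arXiv:2605.06446, 2026.
- L. M. Fehér and Á. K. Matszangosz. Halving spaces and lower bounds in real enumerative geometry. arXiv:2006.11251, 2020.
- P. Kairouz et al. Advances and open problems in federated learning. *Found. Trends Mach. Learn.*, 2021.
- S. P. Karimireddy et al. SCAFFOLD: stochastic controlled averaging for federated learning. *ICML*, 2020.
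- A. Khaled, K. Mishchenko and P. Richtárik. Tighter theory for local SGD on identical and heterogeneous data. *AISTATS*, 2020.
- H. Li et al. FedTP: federated learning by Transformer personalization. arXiv:2211.01572, 2022.
- S. Mahdavi, R. Liao and C. Thrampoulidis. Memorization capacity of multi-head attention in Transformers. *ICLR*, 2024.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- T. Qin, S. R. Etesami and C. A. Uribe. Faster convergence of local SGD for over-parameterized models. Preprint, 2022.
- M. Reineke. Dimension expanders via quiver representations. arXiv:2202.07334, 2022.
- J. Rosenthal, J. M. Schumacher and J. C. Willems. Generic eigenvalue assignment by memoryless real output feedback. *Systems Control Lett.*, 1995.
- R. Sadykov. Elementary calculation of the cohomology rings of real Grassmann manifolds. *Pacific J. Math.*, 2017.
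- A. Schofield. General representations of quivers. *Proc. London Math. Soc.*, 1992.
- X. Wang. Pole placement by static output feedback. *J. Math. Systems Estim. Control*, 1992.

# Appendix

## A Proofs

Since the tokens are bounded and $\varphi$ is analytic, each $C_k$ is real analytic, and
$$
C_k(\varepsilon W)=a\mu_k^\top+\varepsilon JW^\top S_k+O(\varepsilon^2).\tag{1}
$$

### A.1 Proof of Theorem 1

**(i)** Stack the $C_k(W)$ into a $Kr\times d$ matrix. We must show that it has full row rank for almost every $W$. By analyticity, one such $W$ suffices.

Under (A2.1), $C_k(\varepsilon W)/\varepsilon\to JW^\top S_k$. It is therefore enough that $[S_1W,\dots,S_KW]$ have full column rank.

Under (A2.2), choose an invertible $P$ with $Pa=e_1$. The last $r-1$ rows of $PJ$ form a matrix $J'$ of rank $r-1$. By (1),
$$
\operatorname{diag}(1,\varepsilon^{-1}I_{r-1})\,P\,C_k(\varepsilon W)\ \longrightarrow\ \begin{pmatrix}\mu_k^\top\\ W'^\top S_k\end{pmatrix},\qquad W'=WJ'^\top .
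$$
Here $W'$ can be any $d\times(r-1)$ matrix. It is enough that $[\mu_1,\dots,\mu_K,S_1W',\dots,S_KW']$ have full column rank.

Since $Kr\le d$, there are mutually orthogonal orthonormal frames $V_1,\dots,V_K$ with $r$ columns each in the first case. In the second case, take frames with $r-1$ columns that are also orthogonal to the means. Set $W$, respectively $W'$, equal to $\sum_kV_k$. The rank condition holds at $S_k=V_kV_k^\top$. Some maximal minor is thus a nonzero polynomial in $S$, and the condition holds for almost every $S$.

**(ii)** Let $\Xi$ be the stack of the $G_k^{1/2}B_k$, and let $A$ be the stack of the $G_k^{1/2}C_k(W)$. Then $f=\|A\theta-\Xi\|^2/(2K)$. Hence $2Kh$ has a chi-squared distribution with $m(Kr-\operatorname{rank}A)\ge m(Kr-d)>0$ degrees of freedom. The expected loss at $\theta=0$ is $rm/2$, and both claims follow. ∎

### A.2 Proof of Theorem 2

An *isotropic pair* for a tuple of bilinear forms is a pair of subspaces on whose product all the forms vanish.

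**Lemma 1.** *Let $t_1\le d_1$ and $t_2\le d_2$, with $t_1,t_2$ positive and even. Any $K$ real bilinear forms on $\mathbb R^{d_1}\times\mathbb R^{d_2}$ have an isotropic pair of dimensions $(t_1,t_2)$ in each of the following cases.*

*(a) $K\le\lfloor(d_1-t_1)/t_2\rfloor+\lfloor(d_2-t_2)/t_1\rfloor$.*

*(b) $d_1,d_2$ are even, $t_1=t_2=t$, $(K+2)t\le d_1+d_2$ and $d_1^2+d_2^2\le Kd_1d_2$.*

*Proof.* In case (a), restricting to subspaces lets us assume that $d_1=t_1+K_1t_2$ and $d_2=t_2+K_2t_1$, with $K_1+K_2=K$. In both cases we may thus write $t_i=2a_i$ and $d_i=2D_i$.

*Step 1: the complex problem of half the size.* We claim that any $K$ complex bilinear forms on $\mathbb C^{D_1}\times\mathbb C^{D_2}$ have an isotropic pair of dimensions $(a_1,a_2)$.

Reineke (2022, Proposition 3.4) shows that, when $D_1^2+D_2^2\le KD_1D_2$, this holds if and only if
$$
Ka_1a_2\le a_1(D_1-a_1)+a_2(D_2-a_2).
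$$
In his terms, such a pair is a subrepresentation of dimension $(a_1,D_2-a_2)$ for the $K$-arrow Kronecker quiver. This proves the claim in case (b).

In case (a), split $x=(x_0,\dots,x_{K_1})$ into one block of size $a_1$ and $K_1$ blocks of size $a_2$. Split $y=(y_0,\dots,y_{K_2})$ into one block of size $a_2$ and $K_2$ blocks of size $a_1$. Consider the forms $x_i^\top y_0$ and $x_0^\top y_j$ for $i,j\ge1$. The two zeroth coordinate subspaces are an isotropic pair. In the standard charts of the Grassmannians around this pair, the isotropy equations are the coordinate functions themselves. By the implicit function theorem, all nearby tuples of forms also have an isotropic pair. The set of tuples that have one is Zariski closed, because Grassmannians are projective. It therefore contains all tuples.

*Step 2: a nonzero Chern class.* Let $\mathcal A_1,\mathcal A_2$ be the dual tautological bundles on $\mathrm{Gr}_{a_1}(\mathbb C^{D_1})\times\mathrm{Gr}_{a_2}(\mathbb C^{D_2})$, with Chern roots $u_i$ and $v_j$. Tuples of forms give sections that generate $(\mathcal A_1\otimes\mathcal A_2)^{\oplus K}$, so a general such section is transverse to zero. By Step 1, its zero set is a nonempty complex submanifold of a projective manifold, and hence has a nonzero rational class. This class is the top Chern class, so
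$$
\prod_{i,j}(u_i+v_j)^K\ne0.\tag{2}
$$

*Step 3: passage to the reals.* We use the classical presentation
$$
H^*(\mathrm{Gr}_{2a}(\mathbb R^{2D});\mathbb Q)=\mathbb Q[p_1,\dots,p_a,\bar p_1,\dots,\bar p_{D-a}]/(p\bar p=1),
$$
where $p,\bar p$ are the total Pontryagin classes of the tautological bundle and its complement (Borel, 1953; Sadykov, 2017). Sending Pontryagin classes to Chern classes identifies this ring with $H^*(\mathrm{Gr}_a(\mathbb C^D);\mathbb Q)$. On the second factor, compose this identification with the automorphism $c_j\mapsto(-1)^jc_j$. Then (2) becomes
$$
\prod_{i,j}(\xi_i^2-\zeta_j^2)^K\ne0,\tag{3}
$$
where $\xi_i^2,\zeta_j^2$ are the Pontryagin roots of the two real tautological bundles. This class stays nonzero on the product of the oriented Grassmannians, since pullback to a finite cover is injective in rational cohomology.

For complex line bundles $\Lambda,M$, the real tensor product is isomorphic to $(\Lambda\otimes_{\mathbb C}M)\oplus(\Lambda\otimes_{\mathbb C}\bar M)$. Its Euler class is $\pm(c_1(\Lambda)^2-c_1(M)^2)$. By the splitting principle, (3) is, up to sign, the Euler class of the real bundle $(\mathcal A_1\otimes\mathcal A_2)^{\oplus K}$. Every section of that bundle therefore has a zero. A zero of the section given by our real forms is an isotropic pair. ∎

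**Lemma 2.** *Let $\pi:\mathcal M\to\mathbb R^e$ be a smooth map on a manifold, and let $\mathcal N\subset\mathcal M$ be null. For almost every $y$, the fiber $\pi^{-1}(y)$ is empty or contains a regular point outside $\mathcal N$.*

*Proof.* By Sard's theorem we may discard the critical values. Cover the regular points by countably many product charts in which $\pi$ is a projection. In each chart, Fubini's theorem shows that almost no nonempty fiber is contained in $\mathcal N$. ∎

Fix a subspace $U\subseteq\mathbb R^d$. Let $\Omega$ be the set of $(X,Y)\in\mathbb R^{d\times t_1}\times U^{t_2}$ with $\operatorname{rank}[X,Y]=t_1+t_2$, and define
$$
\mathcal Z=\{(S,X,Y):\ S_k\text{ symmetric},\ (X,Y)\in\Omega,\ X^\top S_kY=0\text{ for all }k\}.
$$
For $(X,Y)\in\Omega$, the map $S_k\mapsto X^\top S_kY$ is onto. Hence $\mathcal Z$ is a smooth vector bundle over $\Omega$.

**Lemma 3.** *Suppose Lemma 1 applies with $d_1=d$ and $d_2=\dim U$. Let $\mathcal N\subset\mathcal Z$ be null. For almost every positive definite tuple $S$, there is a point $(S,X,Y)\in\mathcal Z\setminus\mathcal N$ at which*
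$$
(\dot X,\dot Y)\mapsto(\dot X^\top S_kY+X^\top S_k\dot Y)_k\tag{4}
$$
*is onto, where $\dot X\in\mathbb R^{d\times t_1}$ and $\dot Y\in U^{t_2}$.*

*Proof.* Lemma 1 gives an isotropic pair for $S$. Its two subspaces meet only in zero, because $S_1$ is positive definite. So the fiber of the projection $\mathcal Z\to\{S\}$ is nonempty, and Lemma 2 gives a regular point in it outside $\mathcal N$. At that point, every $\dot S$ extends to a tangent vector of $\mathcal Z$. Thus $-(X^\top\dot S_kY)_k$ lies in the image of (4), and these tuples fill the target space. ∎

**Lemma 4.** *Let $A_k\in\mathbb R^{d\times t}$, and let $U'\subseteq\mathbb R^d$ be a subspace. Define $\Gamma(V,g)=(V^\top A_kg)_k$ on $(U')^s\times GL_t(\mathbb R)$. If $\Gamma$ is regular somewhere, then it regularly attains almost every value.*

*Proof.* For a target $B$, consider the linear map $M_B(V,Z)=(V^\top A_k-B_kZ)_k$, with $Z\in\mathbb R^{t\times t}$. We have $\Gamma(V,g)=B$ exactly when $(V,g^{-1})\in\ker M_B$. In that case
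$$
D\Gamma(V,g)[\dot V,\dot g]=M_B(\dot V,-g^{-1}\dot gg^{-1})\,g,
$$
so $\Gamma$ is regular at $(V,g)$ exactly when $M_B$ is onto.

Let $(V_0,g_0)$ be a regular point with value $B^0$, and put
$$
(V(B),Z(B))=\big(I-M_B^\top(M_BM_B^\top)^{-1}M_B\big)(V_0,g_0^{-1}).
$$
This is a rational function of $B$ with values in $\ker M_B$. It is defined at $B^0$, where $Z=g_0^{-1}$. Outside a proper algebraic set, therefore, $M_B$ is onto and $Z(B)$ is invertible. ∎

Define $\Psi_S(W,\theta)=(W^\top S_k\theta)_k$ on $\mathbb R^{d\times r}\times U^m$, and let $\mathcal R_S$ be its set of regularly attained values. This set is open. It is also invariant under $(B_k)_k\mapsto(gB_kg')_k$ for invertible $g,g'$.

**Lemma 5.** *For almost every positive definite tuple $S$, the following hold.*

*(i) Under condition (i) of Theorem 2, with $\dim U=d-q$, the set $\mathcal R_S$ is the whole space.*

*(ii) Under condition (ii), with $\dim U=d-2N$, the set $\mathcal R_S$ has full measure.*

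*Proof.* **(i)** Lemmas 1(a) and 3, with $(t_1,t_2)=(r,m)$, give $0\in\mathcal R_S$. An open, scale-invariant set containing zero is the whole space.

**(ii)** It suffices to treat $K=2N-1$, since smaller $K$ follows by adding clients and applying Fubini's theorem. Put
$$
s=2\Big\lfloor\frac r{2N+2}\Big\rfloor\ge4,\qquad t=r-s.
$$
Both numbers are even. Since $r$ is even, $(N+1)s\le r\le(N+1)s+2N\le(2N+1)s-2N$. Also $(N-1)s\ge2N$. These inequalities give
$$
t\ge Ns,\qquad (K+2)t\le d+\dim U,\qquad (N-1)t+s\le\dim U-t.\tag{5}
$$
The ratio $d/\dim U=r/(r-2)$ lies in $[1,2]$, and $K\ge3$. So Lemma 1(b) applies on $\mathbb R^d\times U$ with $t_1=t_2=t$. By the first inequality of (5), we can fix disjoint row blocks $E_1,\dots,E_N\in\mathbb R^{s\times t}$ of $I_t$.

*Step 1: choosing the isotropic pair.* For $(S,X,Y)\in\mathcal Z$, consider
$$
\Gamma(V,g)=(V^\top S_kYg)_k,\qquad \Gamma'(V',g')=(V'^\top S_kXg')_k,
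$$
where $V\in\mathbb R^{d\times s}$, $V'\in U^s$ and $g,g'\in GL_t(\mathbb R)$. We claim that, outside a null subset of $\mathcal Z$, each map is regular somewhere.

Fix $(X,Y)\in\Omega$. Regularity at a given point is a Zariski open condition on $S$ in the linear fiber of $\mathcal Z$ over $(X,Y)$. By Fubini's theorem, it suffices to give one example in each fiber for each map. We do so for $\Gamma'$. The construction for $\Gamma$ is the same, with $X,Y$ exchanged and $U$ replaced by $\mathbb R^d$.

Let $e=(N-1)t+s$, and write $I_e=[A_1,\dots,A_{N-1},A_0]$, where $A_0$ has $s$ columns and the other blocks have $t$. By (5), a general linear map $P:\mathbb R^d\to\mathbb R^e$ with $PY=0$ maps $U$ onto $\mathbb R^e$ and has $\operatorname{rank}PX=t$. After a change of basis in $\mathbb R^e$, we may assume $PX=A_1$. Put $A_{N-1+j}=A_0E_j$ for $1\le j\le N$, and set
$$
S_1=P^\top A_1A_1^\top P,\qquad S_k=P^\top(A_kA_1^\top+A_1A_k^\top)P\quad(k\ge2).
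$$
These matrices are symmetric, with $S_kY=0$ and $S_kX=P^\top A_k$. Choose $V'$ with $PV'=A_0$, and write $Z=P\dot V'$, which is arbitrary. The derivative of $\Gamma'$ at $(V',I)$ has components
$$
Z^\top A_k\quad(1\le k\le N-1),\qquad Z^\top A_0E_j+E_j\dot g'\quad(1\le j\le N).
$$
The first group can be prescribed through $Z$, and then the second through $\dot g'$. This proves the claim.

By Lemma 3, for almost every $S$ we can now fix $(X,Y)$ such that $X^\top S_kY=0$, the map (4) is onto, and both $\Gamma$ and $\Gamma'$ are regular somewhere.

*Step 2: attaining the off-diagonal blocks.* Partition $r\times r$ matrices according to $r=s+t$. For tuples $B^{12}$ and $B^{21}$ of $s\times t$ and $t\times s$ matrices, define
$$
\Lambda(\alpha,\alpha')=(\alpha B_k^{21}+B_k^{12}\alpha')_k,\qquad \alpha\in\mathbb R^{s\times t},\ \alpha'\in\mathbb R^{t\times s}.
$$
This map is onto for almost every $(B^{12},B^{21})$. Indeed, it is onto when $(B_k^{12},B_k^{21})=(E_k,0)$ for $k\le N$ and $(0,E_{k-N}^\top)$ for $k>N$.

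By Lemma 4, for almost every such pair there are regular points with $\Gamma(V,g)=B^{12}$ and $\Gamma'(V',g')=((B_k^{21})^\top)_k$. Rename $Yg$ as $Y$ and $Xg'$ as $X$, which keeps (4) onto. Then, for some $D_k$,
$$
\Psi_S([V,X],[V',Y])_k=\begin{pmatrix}D_k&B_k^{12}\\B_k^{21}&0\end{pmatrix}.
$$
This point is regular, because we can prescribe the four blocks of the derivative in turn:

1. By (4), variations of $(X,Y)$ give any $(2,2)$ block.
2. Variations $\dot V$ and $\dot Y=Y\dot g$ give any $(1,2)$ block and leave the second block row unchanged.
3. Variations $\dot V'$ and $\dot X=X\dot g'$ give any $(2,1)$ block and leave the second block column unchanged.
4. Variations $\dot V=X\alpha^\top$ and $\dot V'=Y\alpha'$ change only the $(1,1)$ block, by $\Lambda(\alpha,\alpha')$.

Choose $\alpha,\alpha'$ with $\Lambda(\alpha,\alpha')=-(D_k)_k$. The corresponding block row and column operations remove every $D_k$. Hence
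$$
\left(\begin{pmatrix}0&B_k^{12}\\B_k^{21}&0\end{pmatrix}\right)_k\in\mathcal R_S.
$$

*Step 3: filling the large block.* Let $B^{22}$ be arbitrary. Since $\mathcal R_S$ is open, the last tuple stays in $\mathcal R_S$ when its $(2,2)$ blocks are replaced by $\varepsilon^2B_k^{22}$ for small $\varepsilon>0$. Multiplying on both sides by $\operatorname{diag}(\varepsilon I_s,\varepsilon^{-1}I_t)$ turns these blocks into $B_k^{22}$ and leaves the others unchanged. So $\mathcal R_S$ contains almost every element of the linear space $\mathcal V$ of tuples with zero $(1,1)$ blocks.

*Step 4: reducing a general target to $\mathcal V$.* View a target $B$ as $K$ bilinear forms on $\mathbb R^r\times\mathbb R^r$. Since $K\le2\lfloor t/s\rfloor$, Lemma 1(a) gives an isotropic pair of dimensions $(s,s)$. Thus the map
$$
GL_r(\mathbb R)^2\times\mathcal V\to(\mathbb R^{r\times r})^K,\qquad(g,g',B')\mapsto(gB_k'g')_k
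$$
is onto. By Lemma 2 and Step 3, almost every $B$ has a preimage with $B'\in\mathcal R_S$. By invariance, $B\in\mathcal R_S$. ∎

We can now pass from the bilinear map to the attention model.

*Proof of Theorem 2.* Choose $U$ with the dimension required by Lemma 5, and orthogonal to the means under (A2.2). Then $a\mu_k^\top\theta=0$ for all $\theta\in U^m$. Fix $\theta_0\in\mathbb R^{d\times m}$. By (1), the map
$$
(\varepsilon,W,\theta)\mapsto\Psi(\varepsilon W,\ \theta_0+\theta/\varepsilon),\qquad\theta\in U^m,
$$
extends smoothly to $\varepsilon=0$, where it equals $(a\mu_k^\top\theta_0+JW^\top S_k\theta)_k$. The extension is also smooth in $\theta_0$.

Under either case of Assumption 2, the linear map
$$
\mathcal P(\theta_0,B')=(a\mu_k^\top\theta_0+JB_k')_k
$$
is onto. If $B'\in\mathcal R_S$, the extended map at $\varepsilon=0$ therefore regularly attains $\mathcal P(\theta_0,B')$, as a function of $(\theta_0,W,\theta)$. By the implicit function theorem, the same holds for small $\varepsilon\ne0$. For such $\varepsilon$ the map factors through $\Psi$, so $\Psi$ regularly attains this value. By Lemma 5, these values include every tuple in case (i) and almost every tuple in case (ii).

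In particular, the image of $\Psi$ is dense. Each $\mathcal L_k(Q,\cdot)$ is continuous, which gives $\inf_Wh(Q,W)=h^{\rm pers}(Q)$. A teacher whose tuple is attained is fitted exactly. ∎

### A.3 Proof of Theorem 3

The domain of $\Psi$ has dimension $d(r+m)$, and its target has dimension $Krm$. If the target is larger, every point is critical.

If the dimensions are equal, it suffices to find a nonzero kernel vector of $D\Psi$ at each point. For identity features, $(W,-\theta)$ is one, except at the origin, where $D\Psi=0$. For softmax features, $(v\mathbf 1^\top,0)$ is one for any $v\ne0$. In all cases, Sard's theorem shows that the image is null.

For identity features the image is semialgebraic, so its closure is also null. Let $B$ lie at distance $\delta>0$ from it. Nondegeneracy gives $Q_0$ a left inverse $Q_0^+$. For some $c_0>0$ and all $(Q,W,\theta)$,
$$
f=\tfrac12\sum_kp_k\|S_k^{1/2}(QW^\top S_k\theta-Q_0B_k)\|^2\ \ge\ c_0\sum_k\|Q_0^+QW^\top S_k\theta-B_k\|^2 .
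$$
The tuple $(Q_0^+QW^\top S_k\theta)_k$ lies in the image of $\Psi$, so $f\ge c_0\delta^2$. ∎

### A.4 Proof of Theorem 4

We omit $\bar\Phi$ from the notation, and put $g_k=F_k^{(n)}+\frac\lambda2\|\theta\|^2$.

**Lemma 6.** *For all $\theta$,*
$$
\Big(1-\frac2n\Big)F_k(\theta)\ \le\ g_k(\theta)\ \le\ \Big(1+\frac2n\Big)F_k(\theta)+\frac{4L}n\|\theta\|^2 .
$$

*Proof.* By symmetry it suffices to consider the first token. Its output is $\theta^\top z$ and its long-context output is $\theta^\top\bar z$, where
$$
z=\frac1n\sum_jx_j\,\varphi(W^\top x_j)^\top\varphi(Q^\top x_1),\qquad\bar z=C_k(W)^\top\varphi(Q^\top x_1).
$$
Every summand has norm at most $c$. Given $(x_1,y_1)$, the summands with $j\ge2$ are independent with mean $\bar z$. Hence
$$
\|\mathbb E[z-\bar z\mid x_1,y_1]\|\le2c/n,\qquad\mathbb E\|z-\bar z\|^2\le4c^2/n.
$$
Expand $\ell$ around $\theta^\top\bar z$. Since $\|\nabla\ell\|^2\le2\beta\ell$, the expected linear term has absolute value at most
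$$
\frac2n\sqrt{2LF_k(\theta)}\,\|\theta\|\le\frac{2F_k(\theta)+L\|\theta\|^2}n.
$$
By convexity and smoothness, the expected remainder lies in $[0,2L\|\theta\|^2/n]$. Adding the penalty $L\|\theta\|^2/n$ gives the claim. ∎

*Proof of Theorem 4.* Let $g_k^*=\inf g_k$ and $\delta_k=g_k(\theta^\circ)-g_k^*$, and put $\delta=\frac4n(h^{\rm pers}(Q)+L\|\theta^\circ\|^2)$. The witness minimizes every $F_k$, so Lemma 6 gives
$$
\sum_kp_k\delta_k\le\delta,\qquad\sum_kp_kg_k^*\le h^{\rm pers}(Q)+\delta.
$$
Each $g_k$ is convex and $2L$-smooth, so $\|\nabla g_k\|^2\le4L(g_k-g_k^*)$. A local step from $\theta$ to $\theta^+$ with $\eta\le1/(4L)$ therefore satisfies
$$
\|\theta^+-\theta^\circ\|^2\le\|\theta-\theta^\circ\|^2-\eta\big(g_k(\theta)-g_k^*\big)+2\eta\delta_k .
$$
Sum this over the $E$ local steps, keeping only the first of the nonpositive terms. Averaging over clients and using convexity of the squared norm gives
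$$
\|\theta^{t+1}-\theta^\circ\|^2\le\|\theta^t-\theta^\circ\|^2-\eta\sum_kp_k\big(g_k(\theta^t)-g_k^*\big)+2\eta E\delta .
$$
Summing over $t$ and using $F_k^{(n)}\le g_k$ proves the bound.

For $n=\infty$ we have $\delta=0$. The iterates are then bounded and $f(\theta^t)\to h^{\rm pers}(Q)$, so some limit point is a witness. The distance to any witness is nonincreasing, so the whole sequence converges to it. ∎

### A.5 Proof of Proposition 1

Consider the smooth map
$$
\mathcal G(Q,B)=\big(\sqrt{p_k}\,B_k^\top\varphi(Q^\top\cdot)\big)_k\in\bigoplus_kL^2(\mathcal D_k;\mathbb R^m).
$$
The Gram matrix of its derivative is analytic. So $D\mathcal G$ has constant rank on an open set of full measure. By Theorem 2, almost every teacher $(Q_0,B)$ lies in this set and has $B=\Psi(W^\circ,\theta^\circ)$ at a regular point.

The map $\mathcal T(Q,W,\theta)=\mathcal G(Q,\Psi(W,\theta))$ then has constant rank near $w^\circ=(Q_0,W^\circ,\theta^\circ)$, and $f(w)=\frac12\|\mathcal T(w)-\mathcal T(w^\circ)\|^2$. Let $u$ be the orthogonal projection of $\mathcal T(w)-\mathcal T(w^\circ)$ onto the range of $D\mathcal T(w^\circ)$, and complete $u$ to a local coordinate system. By constant rank, $\mathcal T$ depends only on $u$. So $f$ is a smooth function of $u$ with Hessian $I$ at its minimum $u=0$. On a small ball around $w^\circ$, there are therefore constants $\gamma,C>0$ with
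$$
\|\nabla f\|^2\ge2\gamma f,\qquad\|\nabla F_k\|\le C\sqrt f,
$$
and each $\nabla F_k$ is Lipschitz there.

Put $\tau=\eta E$. For small $\tau$, induction over the local steps shows that client $k$ stays within $2\tau\|\nabla F_k(w)\|$ of the server iterate $w$. One round thus gives
$$
w^+=w-\tau\nabla f(w)+O\big(\tau^2\sqrt{f(w)}\big).
$$
It follows that $f(w^+)\le(1-2\gamma\tau+O(\tau^2))f(w)\le(1-\gamma\tau)f(w)$ for $\tau\le\tau_0$.

Each round moves the iterate by $O(\tau\sqrt f)$, so the total path length is $O(\sqrt{f(w^0)})$, uniformly in $\tau$. If $w^0$ is close enough to $w^\circ$, all iterates stay in the ball and converge to a zero of $f$, whose kernel is lossless. Finally, $h(\Phi^t)\le f(w^t)$ and $\inf f=0$. ∎

### A.6 A Remark on Parameter Counting

**Remark 1.** Some hypothesis on $r$ is needed in Theorem 2(ii). Take identity features, $r=m=1$, an even $d=N$, and $K=2d-1$. Let $S_1,\dots,S_K$ be positive definite matrices that form a basis of the $d\times d$ Hankel matrices. Such a basis exists because the Hilbert matrix is positive definite.

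Up to a linear isomorphism, $\Psi$ multiplies two real polynomials of degree at most $d-1$. It misses $1+z^{2d-2}$, since a factor of odd degree $d-1$ would have a real root. Moreover, $\|\Psi(W,\theta)\|\ge c_0\|W\|\|\theta\|$ for some $c_0>0$, uniformly for nearby $S$. After rescaling to $\|W\|=\|\theta\|$, solutions of nearby problems would thus be bounded. By compactness, the equations have no solution on an open set of pairs $(S,B)$, although there are more unknowns than equations.
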